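# Optimal Berry–Esseen bounds in linear regression with arbitrary dimension and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistic $\|\mathbb X'Y\|_2^2$ in a linear regression with $n$ observations and $p$ random predictors. Jokubaitis and Leipus proved that it is asymptotically normal for Gaussian data with Kac–Murdock–Szegő covariance, square summable coefficients and $p$ proportional to $n$. We show that its law is within $Cn^{-1/2}$, in Kolmogorov distance, of the law of an explicit quadratic polynomial in Gaussian variables. The constant does not depend on the dimension, the covariance matrix or the coefficients, and the data need not be Gaussian. The rate is optimal, and the six moments that we assume cannot be reduced. We deduce two-sided bounds for the normal approximation and a necessary and sufficient condition for asymptotic normality.

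*MSC:* 60F05, 62E17, 62E20, 62J05

*Keywords:* linear regression, Berry–Esseen bound, asymptotic normality, Gaussian quadratic forms

## 1. Introduction

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,\varepsilon)\in\mathbb R^p\times\mathbb R$ with $\mathbb EX\varepsilon=0$, and let
$$y_i=\beta'X_i+\varepsilon_i,\qquad Y=(y_1,\dots,y_n)',\qquad \mathbb X=(X_1,\dots,X_n)'.$$
Put $y=\beta'X+\varepsilon$, $\Sigma=\mathbb EXX'$, $\sigma_\varepsilon^2=\mathbb E\varepsilon^2$ and $\sigma_y^2=\mathbb Ey^2$. We assume $\Sigma\ne0$ and $\sigma_y>0$.

Jokubaitis and Leipus (2022, Theorem 2.1) used a variance-gamma representation to prove a central limit theorem for $\|\mathbb X'Y\|_2^2$. In their setting $X$ and $\varepsilon$ are independent and Gaussian, $\Sigma=(\rho^{|i-j|})$ is the Kac–Murdock–Szegő (KMS) matrix with fixed $|\rho|<1$, $\sum_j\beta_j^2<\infty$, and $p/n$ has a positive finite limit. Our aim is a single approximation, with the optimal error, that holds for all $n,p,\Sigma,\beta$. It must allow for normal limits, weighted chi-square limits and the transitions between them.

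Several earlier results concern this statistic or close relatives. For Gaussian data, Dicker (2012, 2014) bounded the total variation distance to normality of smooth functions of $\|Y\|_2^2$ and $\|\mathbb X'Y\|_2^2$, obtaining the order $n^{-1/2}$ in regimes where $p/n$ and $\|\Sigma\|$ are bounded. Zhong and Chen (2011) proved asymptotic normality of a related U-statistic for non-Gaussian designs with $\operatorname{tr}\Sigma^4=o((\operatorname{tr}\Sigma^2)^2)$. For general U-statistics of degree two, Huang et al. (2023) gave a dimension-free approximation by Gaussian quadratic forms with rate $n^{-1/14}$, and Huang and Orbanz (2024) constructed examples with error of order $n^{-1/12}$. Liu et al. (2026) found the sharp rates for degenerate U-statistics with a fixed kernel and a fixed law.

The problem can also be viewed as a central limit theorem for $\sum_iy_iX_i$ on balls. The sharp general bounds of Zhilova (2026) for ellipsoids are of order at least $\sqrt{p/n}$ for nonsingular $\Sigma$. Her dimension-free bound requires independent coordinates, which $yX$ does not have in general. The bound of Naumov et al. (2026) is small only if $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2=o(n)$, and it deteriorates for distant centres and for dominant eigenvalues. Some restriction on the dimension is unavoidable in that approach, because a Gaussian vector does not reproduce the fluctuations of the lengths of the summands. We account for these fluctuations by one additional Gaussian coordinate.

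The main difficulty is that the eigenvalues may lie on many different scales, so that the approximating law need not have a bounded density. We split the spectrum according to the frequency. Large eigenvalues are treated by oscillatory integrals, and the others by Lindeberg's method.

We write $|\cdot|$ or $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $d_K$ for the Kolmogorov distance. Positive constants $c,C$ depend only on the number $M$ in the assumptions, and $C_N$ may also depend on $N$. The relation $a\asymp b$ means $cb\le a\le Cb$.

Section 2 states the results. Section 3 describes the approximating law, and Section 4 estimates characteristic functions. The theorems are proved in Section 5 and applied to KMS matrices in Section 6. Three technical lemmas are left to the Appendix.

## 2. Main results

We assume that, for some $M\ge1$, the following hold.

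**(A1)** $\|\varepsilon\|_{L^6}\le M\sigma_\varepsilon$, and $\|X'PX-\operatorname{tr}(P\Sigma)\|_{L^3}\le M\|P\Sigma P\|_F$ for every orthogonal projection $P$.

**(A2)** $\operatorname{Var}(yZ)\ge M^{-1}\sigma_y^2\,\mathbb EZ^2$ for every linear combination $Z$ of $y$ and the coordinates of $X$.

Centred Gaussian data satisfy both conditions with an absolute $M$, for all $\Sigma,\beta,\sigma_\varepsilon$. Lemma A.1 verifies them more generally for linear images of independent variables with six moments, including discrete ones. The conditions themselves do not require $\varepsilon$ to be independent of $X$.

Put
$$\mu=\mathbb EyX=\Sigma\beta,\qquad \Omega=\operatorname{Cov}(yX),\qquad \alpha=\operatorname{tr}\Sigma-\|\Sigma\|.$$
Let $(U,U_0)\in\mathbb R^p\times\mathbb R$ be centred Gaussian with the covariance matrix of $(yX,y^2)$. For $u\in\mathbb R$ define
$$T_u=\|\mathbb X'Y\|_2^2+u\|Y\|_2^2,\qquad Q_u=|n\mu+\sqrt n\,U|^2+\sqrt n\,(\alpha+u)U_0+nu\sigma_y^2 .$$
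The statistic of Jokubaitis and Leipus is $T_0$. Other values of $u$ give, up to scale, Dicker's estimators of the signal and noise variances for $\Sigma=I_p$.

**Theorem 2.1.** *Under (A1) and (A2), for all $n,p,\Sigma,\beta$ and $u$,*
$$d_K(T_u,Q_u)\le Cn^{-1/2}.$$

Let $\ell=y\,(2n\mu'X+(\alpha+u)y)$. The mean, variance and skewness of $Q_u$ are
$$m_n=n^2|\mu|^2+n\operatorname{tr}\Omega+nu\sigma_y^2=\mathbb ET_u,\qquad s_n^2=2n^2\operatorname{tr}\Omega^2+n\operatorname{Var}\ell,$$
$$\gamma_n=s_n^{-3}\big(8n^3\operatorname{tr}\Omega^3+6n^2|\operatorname{Cov}(yX,\ell)|^2\big).$$

**Theorem 2.2.** *Under (A1) and (A2),*
$$c\gamma_n-Cn^{-1/2}\le d_K\Big(\frac{T_u-m_n}{s_n},\,\mathcal N(0,1)\Big)\le C(\gamma_n+n^{-1/2}).\tag{2.1}$$
*For $u=0$ we have $cH_n^{-3/2}\le\gamma_n\le CH_n^{-1/2}$, where*
$$H_n=\frac1{\|\Sigma\|^2}\Big(\operatorname{tr}\Sigma^2+\frac{(\operatorname{tr}\Sigma)^2}{n}+\frac{n\,\beta'\Sigma^3\beta}{\sigma_y^2}\Big).$$
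*Along any sequence of models with $n\to\infty$ and fixed $M$, the statistic $\|\mathbb X'Y\|_2^2$ converges to $\mathcal N(0,1)$ under some centring and scaling if and only if $H_n\to\infty$.*

Thus normality can come from a spread-out spectrum, from a large trace or from the signal, and from nothing else.

**Remark 2.1 (sharpness).** Let $X\sim\mathcal N(0,I_p)$ and $\beta=0$, and let $\varepsilon$ be independent of $X$ with $\sigma_\varepsilon=1$. For fixed $n$ and $p\to\infty$, the variables $T_0/p$ and $Q_0/p$ converge in law to $\sum_i\varepsilon_i^2$ and $\mathcal N(n,n\operatorname{Var}\varepsilon^2)$. So Theorem 2.1 contains the Berry–Esseen bound for $\sum_i\varepsilon_i^2$.

For Gaussian errors that distance has exact order $n^{-1/2}$. In general this order requires $\mathbb E[\varepsilon^4;\varepsilon^2>x]=O(1/x)$ (Ibragimov, 1966), so the exponent six in (A1) cannot be lowered. The same example shows that the term with $U_0$ is needed. Finally, $\alpha$ cannot be replaced by $\operatorname{tr}\Sigma$. For $p=1$ this would give $nU^2+\sqrt nU_0$, which is negative with probability of order $n^{-1/4}$.

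## 3. Properties of the approximating distribution

From now on $k=20$. Let $\lambda_0=0$ and $\lambda_1\ge\dots\ge\lambda_p>0$, and put $\tau^2=\sum_{j>k}\lambda_j^2$. Let $G=(G_0,\dots,G_p)'$ be standard normal, let $f\in\mathbb R^{p+1}$, and set
$$Q=\sum_j\lambda_j(G_j^2-1)+f'G.$$
Its characteristic function $\varphi_Q$ satisfies
$$\log\varphi_Q(t)=\sum_j\Big(-\frac12\log(1-2\mathrm it\lambda_j)-\mathrm it\lambda_j-\frac{t^2f_j^2}{2(1-2\mathrm it\lambda_j)}\Big).\tag{3.1}$$
The variance is $s^2=\sum_j(2\lambda_j^2+f_j^2)$, and the skewness is $\gamma=s^{-3}\sum_j(8\lambda_j^3+6\lambda_jf_j^2)$. Hence
$$8(\lambda_1/s)^3\le\gamma\le6\lambda_1/s.\tag{3.2}$$

We need one elementary inequality. Suppose that $x_j\ge0$ and that $\sum_jx_j$ remains at least $x\ge0$ after any $k-1$ terms are deleted. Keeping the terms of degree $0$ and $k$ in the product gives
$$\prod_j(1+x_j)\ge1+x^k/k!.\tag{3.3}$$

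Estimates of the following kind are familiar; compare Hall and Barbour (1984) for (i) and Götze et al. (2019) for (ii). We prove the versions that we use.

**Proposition 3.1.**

*(i) $d_K(Q/s,\mathcal N(0,1))\asymp\gamma$.*

*(ii) Let $p>k$, and obtain $h$ from $f$ by setting $f_1,\dots,f_k$ to zero. Then $Q$ has a density bounded by $C/v$, where $v=\tau+\sqrt{\lambda_1\tau}+|h|$.*

*(iii) If $p\ge2$, then $d_K(Q+g'G,Q)\le C|g|/\lambda_2$ for every $g\in\mathbb R^{p+1}$.*

*Proof.* (i) Take $s=1$. By (3.1), $|\log\varphi_Q(t)+t^2/2|\le\gamma|t|^3/6$. Hence $|\varphi_Q(t)-e^{-t^2/2}|\le\gamma|t|^3e^{-t^2/3}$ for $|t|\le1/\gamma$, and Esseen's inequality gives the upper bound.

For the lower bound let $0<t\le1$. Since $\lambda_1^2\le1/2$, the quantity
$$-\operatorname{Im}\log\varphi_Q(t)=\sum_j\Big(t\lambda_j-\frac12\arctan(2t\lambda_j)+\frac{t^3\lambda_jf_j^2}{1+4t^2\lambda_j^2}\Big)$$
lies between $\gamma t^3/18$ and $\gamma t^3/6<1$. Also $|\varphi_Q(t)|\ge e^{-t^2/2}$. Therefore $-\mathbb E\sin(tQ)\ge c\gamma t^3$. Integrating against a fixed smooth probability density supported in $(1/2,1)$, we obtain a fixed odd Schwartz function $\chi$ with $|\mathbb E\chi(Q)|\ge c\gamma$. Integration by parts gives $|\mathbb E\chi(Q)|\le d_K(Q,\mathcal N(0,1))\int|\chi'|$.

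(ii) Apply (3.3) to $4t^2\lambda_j^2$, $j\ge2$. For $t>0$ we get
$$|\varphi_Q(t)|\le\frac{C\exp\{-t^2|h|^2/(2+8t^2\tau^2)\}}{(1+t\lambda_1)^{1/2}(1+t\tau)^{10}}\le\frac{C}{(1+t\lambda_1)^{1/2}(1+t\tau)^{8}(1+t^2|h|^2)}.$$
The integral of this bound is at most $C/\max(\tau,\sqrt{\lambda_1\tau},|h|)$.

(iii) It suffices to bound $\mathbb P(|Q-x|\le|g'G|)$. Condition on all coordinates except $G_1,G_2$, and let $Z$ be their contribution to $g'G$. The planar set $\{|Q-x|\le r\}$ has area at most $2\pi r/\sqrt{\lambda_1\lambda_2}$. Splitting the plane into the annuli $l\le|(G_1,G_2)|<l+1$ bounds the conditional probability by
$$C\lambda_2^{-1}\sum_{l\ge0}e^{-l^2/2}\big(|g|(l+1)+|Z|\big).$$
Now use $\mathbb E|Z|\le|g|$. ∎

## 4. Some auxiliary lemmas

In this section and the next, $n$ exceeds a constant depending on $M$. For smaller $n$, Theorem 2.1 is trivial.

Let $B$ be a nonnegative diagonal matrix and let $\nu\ge\|B\|_F$. Denote by $\nu_*$ the Frobenius norm of $B$ after its $k$ largest entries are removed. We consider random pairs $(w,D)\in\mathbb R^{p+1}\times\mathbb R$ such that
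$$|\mathbb Ew|\le C/n,\qquad\|\mathbb Eww'-I\|\le Cn^{-1/2},\qquad\|\theta'w\|_{L^3}\le C|\theta|\ \text{ for all }\theta,\tag{4.1}$$
$$|Bw|\le\nu\sqrt n\ \text{ a.s.},\qquad\|D\|_{L^{3/2}}\le C\nu,\qquad|\mathbb ED|\le C\nu n^{-1/2},\qquad\nu\le2n^{0.48}.\tag{4.2}$$

For at most $2n$ independent pairs of this kind and every $N\ge2$,
$$\Big\|\max_j\Big|B\sum_{i\le j}w_i\Big|\Big\|_{L^N}\le C_N\nu\sqrt n.\tag{4.3}$$
Indeed, the means contribute at most $C\nu$. For the centred sums, Burkholder's inequality in Hilbert space reduces (4.3) to a moment bound for $\sum_i|B(w_i-\mathbb Ew_i)|^2/(n\nu^2)$. This sum has independent terms in $[0,4]$ and a bounded mean, so it has a bounded exponential moment.

For independent pairs $(w_i,D_i)$ and $J\subset\{1,\dots,n\}$, put
$$W_J=\frac1{\sqrt n}\sum_{i\in J}w_i,\qquad F_J(\theta)=\theta'W_J+\frac1n\sum_{i,l\in J,\ i\ne l}w_i'Bw_l+\frac1n\sum_{i\in J}D_i.$$
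We omit $J$ when it is the whole set. Call $J$ a *block* if $|J|\ge n/10$ and its pairs have a common law. Finally, let $\Pi$ be the projection onto $\ker B$, and put
$$b=1+\nu,\qquad\Psi(\theta)=1+|\Pi\theta|+|\theta|/b.$$
Note that
$$\Psi(\theta+Bx)\ge\Psi(\theta)-|Bx|/b.\tag{4.4}$$

The point of the first lemma is that the decay along $\ker B$ is not weakened by a large quadratic part.

**Lemma 4.1.** *Assume (4.1) and (4.2). There is $c_0=c_0(M)\in(0,1)$ such that, for every block $J$, every $N$ and $|\theta|\le c_0\sqrt n$,*
$$|\mathbb Ee^{\mathrm iF_J(\theta)}|\le C_N\Psi(\theta)^{-N}.$$

*Proof.* We may assume that $\Psi=\Psi(\theta)$ exceeds a large constant. Note that $\Psi\le3\sqrt n$. Let hats denote an independent copy of the sample. By the symmetry of $B$, we have $F_J-\hat F_J=\sum_{i\in J}z_i$, where
$$z_i=\frac{(w_i-\hat w_i)'}{\sqrt n}\Big(\theta+\frac B{\sqrt n}\sum_{l\in J\setminus\{i\}}(w_l+\hat w_l)\Big)+\frac{D_i-\hat D_i}n .$$
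Exchanging the $i$th pair with its copy changes the sign of $z_i$ and fixes every other $z_l$. Averaging over all such exchanges gives
$$|\mathbb Ee^{\mathrm iF_J(\theta)}|^2=\mathbb E\prod_{i\in J}\cos z_i.\tag{4.5}$$

Let $m=\lceil n^{1/200}\rceil$. Form $L=\lfloor|J|/m\rfloor$ disjoint groups $I$, each consisting of $m$ consecutive elements of $J$. For $i\in I$ write
$$z_i=\frac{(w_i-\hat w_i)'\theta_I}{\sqrt n}+r_i,\qquad\theta_I=\theta+B(W_{J\setminus I}+\hat W_{J\setminus I}).$$
The vector $\theta_I$ is independent of the group $I$, whereas $r_i$ depends on that group only. Moreover $\mathbb E|r_i|\le Cm\nu/n$, because $\mathbb E(w'B\hat w)^2\le C\nu^2$.

By (4.1) and the Paley–Zygmund and Markov inequalities, there is $c_1\in(0,1)$ such that $\mathbb P(c_1\le|x'(w-\hat w)|\le1/c_1)\ge c_1$ for all unit vectors $x$. Take $c_0=c_1/4$ and consider three events.

(a) For every group, $|\theta_I-\theta|\le b\Psi^{1/50}$. By (4.3), this fails with probability at most $C_N\Psi^{-N}$.

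(b) At least half of the groups satisfy $\sum_{i\in I}|r_i|\le n^{-1/2}$. The groups violate this inequality independently, each with probability at most $Cm^2\nu n^{-1/2}\le Cn^{-0.01}$. So (b) fails with probability at most $e^{-cL}$.

(c) Every group contains at least $c_1m/2$ indices with $c_1|\theta_I|\le|(w_i-\hat w_i)'\theta_I|\le|\theta_I|/c_1$. Conditioning on $\theta_I$ shows that this fails with probability at most $Le^{-cm}$.

The total probability of failure is at most $C_N\Psi^{-N}$. On (a) we have $|\theta_I|\le2c_0\sqrt n$, since $b\Psi^{1/50}\le Cn^{0.49}$. Also, (4.4) gives $1+2|\theta_I|\ge\Psi(\theta_I)\ge\Psi-\Psi^{1/50}$, so $|\theta_I|\ge\Psi/4$. Hence, when all three events occur, at least $cn$ indices satisfy $c\Psi/\sqrt n\le|z_i|\le1$. The product in (4.5) then has modulus at most $e^{-c\Psi^2}$. Since $N$ is arbitrary, the lemma follows. ∎

The second lemma obtains decay from the quadratic part, through the symmetrization inequality of Götze (1979).

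**Lemma 4.2.** *Assume (4.1). Let $J$ be a block and let $\theta$ be arbitrary.*

*(i) Under (4.2), $|\mathbb Ee^{\mathrm iF_J(\theta)}|\le C(1+\nu_*)^{-10}$.*

*(ii) If instead $\|B\|_F\le Cn^{0.52}$ and $\nu_*\ge n^{0.48}$, then $|\mathbb Ee^{\mathrm iF_J(\theta)}|\le Cn^{-0.53}$.*

*Proof.* By (4.1), the characteristic function $\varphi$ of $w$ satisfies $|\varphi(x)|\le e^{-|x|^2/4}$ for $|x|\le c$. Choose $I\subset J$ of size $m\le n/20$ and put $S=\sum_{i\in I}(w_i-\hat w_i)$. Apply the Cauchy–Schwarz inequality to the conditional expectation given $J\setminus I$, and then integrate over $J\setminus I$. This gives
$$|\mathbb Ee^{\mathrm iF_J}|^2\le\mathbb E|\varphi(2BS/n)|^{n/20}\le\mathbb P(|BS|>cn)+\mathbb Ee^{-\vartheta^2|BS|^2/2}$$
for any $0<\vartheta\le(10n)^{-1/2}$. With $G$ standard normal, the last expectation equals
$$\mathbb E|\varphi(\vartheta BG)|^{2m}\le\det(I+m\vartheta^2B^2)^{-1/2}+\mathbb P(\vartheta|BG|>c).$$
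By (3.3), we conclude that
$$|\mathbb Ee^{\mathrm iF_J}|^2\le\mathbb P(|BS|>cn)+C(\sqrt m\,\vartheta\nu_*)^{-20}+C_N(\vartheta\|B\|_F)^N.$$

For (i) we may assume $\nu_*\ge1$. Take $m=\lfloor n/20\rfloor$ and $\vartheta=(10n)^{-1/2}$. By (4.3), the first and third terms are at most $C_N(\nu/\sqrt n)^N$. For $N=500$ this is at most $Cn^{-10}\le C\nu_*^{-20}$.

For (ii) take $m=\lceil n^{1/4}\rceil$ and $\vartheta=n^{-0.55}$. Rosenthal's inequality gives $\|S_j\|_{L^3}\le C\sqrt m$ for each coordinate. Minkowski's inequality in $L^{3/2}$ then gives $\mathbb E|BS|^3\le C(\sqrt m\|B\|_F)^3$. The three terms are therefore at most $Cn^{-1.065}$, $Cn^{-1.1}$ and $C_Nn^{-0.03N}$. ∎

We now apply Lindeberg's method. We split the sample so that each Taylor term leaves one block untouched. This is a standard device for U-statistics; see Bentkus and Götze (1999) and Liu et al. (2026).

**Lemma 4.3.** *Let $\mathbb E$ and $\mathbb E^*$ refer to i.i.d. samples from two laws satisfying (4.1) and (4.2). For $|\theta|\le c_0\sqrt n/2$ and every $N$,*
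$$|\mathbb Ee^{\mathrm iF(\theta)}-\mathbb E^*e^{\mathrm iF(\theta)}|\le\frac{C_N}{\sqrt n}\,\frac{(|\theta|+\nu)\,b^2}{\Psi(\theta)^N(1+\nu_*)^5}.$$

*Proof.* Put $\Psi=\Psi(\theta)$ and $x=|\theta|+\nu$. Replace the pairs one at a time. At the $i$th step let $O$ be the set of the other indices. Then
$$F=F_O+z+D_i/n,\qquad z=n^{-1/2}w_i'\Theta,\qquad\Theta=\theta+2BW_O.$$
We use the identity
$$e^{\mathrm iz+\mathrm iD_i/n}=1+\mathrm iz-\frac{z^2}2-\frac{\mathrm iz^3}2\int_0^1(1-s)^2e^{\mathrm isz}ds+(e^{\mathrm iD_i/n}-1)\Big(1+\mathrm iz\int_0^1e^{\mathrm isz}ds\Big).$$
Multiply by $e^{\mathrm iF_O}$ and take expectations. In the terms without an integral, integrate over the $i$th pair first. The contribution $\mathbb Ee^{\mathrm iF_O}(1-|\Theta|^2/(2n))$ is the same for both laws.

Up to bounded factors and averaging over $s\in[0,1]$, each remaining term has the form
$$\mathbb E\big[e^{\mathrm iF_O+\mathrm isz}A(\Theta,\dots,\Theta)\big].\tag{4.6}$$
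Here $A$ is a $j$-linear form that is deterministic or depends only on the $i$th pair. By (4.1), (4.2) and Hölder's inequality,
$$\mathbb E|A(x_1,\dots,x_j)|\le Cn^{-3/2}\,\eta\,|x_1|\cdots|x_j|,\tag{4.7}$$
with the following values of $j$ and $\eta$.

| $A(\Theta,\dots,\Theta)$ | $j$ | $\eta$ |
|---|---|---|
| $n^{-1/2}\Theta'\mathbb Ew_i$ | 1 | 1 |
| $n^{-1}\Theta'(\mathbb Ew_iw_i'-I)\Theta$ | 2 | 1 |
| $z^3$ | 3 | 1 |
| $\mathbb E(e^{\mathrm iD_i/n}-1)$ | 0 | $\nu+\nu^{3/2}$ |
| $(e^{\mathrm iD_i/n}-1)z$ | 1 | $\nu$ |

The fourth row uses $|e^{\mathrm ia}-1-\mathrm ia|\le2|a|^{3/2}$.

At least half of the pairs in $O$ have the same law, so $O$ contains four disjoint blocks $J_1,\dots,J_4$. Write $\Theta=\Theta_0+\dots+\Theta_4$, where $\Theta_l=2BW_{J_l}$ for $l\ge1$. By (4.3), $\||\Theta_l|\|_{L^N}\le C_Nx$ for all $l$. Expand (4.6) by multilinearity. Since $j\le3$, the arguments of $A$ in each resulting term omit some block $J$.

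Condition on everything outside $J$. The conditional expectation of the exponential has modulus $|\mathbb Ee^{\mathrm iF_J(\bar\theta)}|$, evaluated at
$$\bar\theta=\theta+2B(W_{O\setminus J}+sw_i/\sqrt n).$$
Let $\mathcal B=\{|BW_{O\setminus J}|>b\Psi^{1/50}\}$. By (4.3), $\mathbb P(\mathcal B)\le C_N\Psi^{-2N}$. Outside $\mathcal B$, condition (4.2) gives $|\bar\theta-\theta|\le4b\Psi^{1/50}$. Hence $|\bar\theta|\le c_0\sqrt n$, and $\Psi(\bar\theta)\ge c\Psi$ by (4.4). The geometric mean of Lemmas 4.1 and 4.2(i) now bounds the conditional expectation by
$$C_N(1+\nu_*)^{-5}(\Psi^{-N}+\mathbf 1_{\mathcal B}).$$

This bound does not involve the $i$th pair. We may therefore apply (4.7), and then the Cauchy–Schwarz inequality in the other variables. One replacement costs at most
$$C_Nn^{-3/2}x(1+x)^2\Psi^{-N}(1+\nu_*)^{-5}.$$
Sum over $i$ and use $1+x\le b\Psi$. ∎

## 5. Proof of the main results

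We first prove a statement about sums of independent vectors. The notation $\lambda_j,\tau,G$ is that of Section 3.

**Proposition 5.1.** *Let $w=(w^{(0)},\dots,w^{(p)})'$ have mean zero and identity covariance, with $\|\theta'w\|_{L^3}\le M|\theta|$ for all $\theta$. Suppose that, for some $g\in\mathbb R^{p+1}$,*
$$\sum_{j>k}\lambda_j\big((w^{(j)})^2-1\big)=g'w+d,\qquad\|d\|_{L^{3/2}}\le M\tau.\tag{5.1}$$
*Let $W=(W_0,\dots,W_p)'$ be $n^{-1/2}$ times the sum of $n$ independent copies of $w$. Then, for every $f$,*
$$d_K\Big(\sum_j\lambda_jW_j^2+f'W,\ \sum_j\lambda_jG_j^2+(f+n^{-1/2}g)'G\Big)\le Cn^{-1/2}.$$

*Proof.* If $p\le k$, then $g=0$ and the sublevel sets are convex. The claim follows from the bound $400(p+1)^{1/4}\mathbb E|w|^3/\sqrt n$ for normal approximation on convex sets (Bentkus, 2003). Assume $p>k$.

**Step 1. Reduction and smoothing.** Let $e_j$ be the coordinate vectors, and let $\Lambda_q=\operatorname{diag}(\lambda_j\mathbf 1_{\{j>q\}})$. Write
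$$f+n^{-1/2}g=\sum_{j=1}^k2\lambda_ja_je_j+h,\qquad h_1=\dots=h_k=0.$$
Up to an additive constant, the first variable in the proposition is
$$S=\sum_{j=1}^k\lambda_j(W_j+a_j)^2+R,\qquad R=h'W+\frac1n\sum_{i\ne l}w_i'\Lambda_kw_l+\frac1n\sum_id_i.$$
Define $S^*$ by the same formula, with standard normal $w$ and $d=\sum_{j>k}\lambda_j((w^{(j)})^2-1)$. Up to the same constant, $S^*$ has the law of the second variable. By Proposition 3.1(ii), its density is at most $C/v$, where $v=\tau+\sqrt{\lambda_1\tau}+|h|$.

Let $\zeta_0,\dots,\zeta_k$ be independent of each other and of the sample, with density proportional to $(\sin(x/4)/x)^4$. They have finite variance, and their characteristic function $K$ vanishes outside $[-1,1]$. Put
$$\delta=\frac{2(k+1)}{c_0\sqrt n},\qquad\psi_r(x)=x^2+2r|x|+r|r|\quad(r\in\mathbb R),$$
and define
$$S_r=\sum_{j=1}^k\lambda_j\psi_r(W_j+a_j)+R+vr,\qquad\tilde S_r=\sum_{j=1}^k\lambda_j\psi_r(W_j+a_j+\delta\zeta_j)+R+v(r+\delta\zeta_0).$$
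Stars again denote the Gaussian versions. The parameter $r$ will allow us to remove the smoothing. In Steps 2–4 we prove
$$d_K(\tilde S_r,\tilde S_r^*)\le C(\delta+|r|).\tag{5.2}$$
For this purpose we may assume $|r|\le1$.

**Step 2. Truncation.** Condition each of the two laws of $(w,d)$ on the event
$$\max_{1\le j\le k}|w^{(j)}|\le\sqrt n,\qquad|\Lambda_kw|\le\tau\sqrt n.$$
Minkowski's inequality gives $\mathbb E|\Lambda_kw|^3\le C\tau^3$, so the complement has probability at most $Cn^{-3/2}$. The law of the sample thus changes by at most $Cn^{-1/2}$ in total variation. By Hölder's inequality, the conditioned laws satisfy (4.1), together with $\|d\|_{L^{3/2}}\le C\tau$ and $|\mathbb Ed|\le C\tau n^{-1/2}$. We use these laws in Steps 3 and 4.

Let $\Delta(t)$ be the modulus of the difference of the characteristic functions of $\tilde S_r$ and $\tilde S_r^*$. It vanishes for $t>1/(\delta v)$. By Fourier inversion, it suffices to show that
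$$\int_0^{1/(\delta v)}\Delta(t)\,\frac{dt}t\le C(\delta+|r|).\tag{5.3}$$

**Step 3. Frequencies with $t\tau\le n^{0.48}$.** Let $q=q(t)$ be the number of $j\in\{1,\dots,k\}$ with $t\lambda_j\ge1$. For $q<j\le k$, replace $\psi_r(W_j+a_j+\delta\zeta_j)$ by
$$(W_j+a_j)^2+2\delta a_j\zeta_j+2r|a_j|+r|r|.$$
The difference has $L^1$ norm at most $C(\delta+|r|)$, uniformly in $a_j$. The $j$th replacement thus changes $\Delta(t)$ by at most $C(\delta+|r|)t\lambda_j$. It is made only for $t<1/\lambda_j$, so all replacements together contribute at most $C(\delta+|r|)$ to (5.3). Denote the modified difference by $\Delta_1(t)$.

Apply Section 4 with
$$B=t\Lambda_q,\qquad D=t\Big(d+\sum_{q<j\le k}\lambda_j\big((w^{(j)})^2-1\big)\Big),\qquad\nu=t\Big(\tau+\sum_{q<j\le k}\lambda_j\Big).$$
Condition (4.2) holds by Step 2 and the bound $\nu\le t\tau+k$. Put $\theta_t=t(h+\sum_{q<j\le k}2\lambda_ja_je_j)$. Up to a common factor of modulus one, each modified characteristic function equals
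$$K(\delta vt)\prod_{q<j\le k}K(2\delta t\lambda_ja_j)\ \mathbb E\exp\Big\{\mathrm iF(\theta_t)+\mathrm it\sum_{j=1}^q\lambda_j\psi_r(W_j+a_j+\delta\zeta_j)\Big\}.\tag{5.4}$$
We may assume that none of the factors $K$ vanishes. Identify $s\in\mathbb R^q$ with $\sum_{j=1}^qs_je_j$. For $s$ in the cube $\mathcal C=[-1/\delta,1/\delta]^q$ we then have
$$|\theta_t+s|\le(k+1)/\delta=c_0\sqrt n/2,\qquad\Psi(\theta_t+s)\ge1+|s|.$$

Let $\omega=\max(1,t\lambda_k)$. The entries of $B$ are at most $\omega$, so $t\tau\le\|B\|_F\le\nu_*+\sqrt k\,\omega$. Consequently
$$b\le C\omega(1+\nu_*).\tag{5.5}$$

*The case $t<1/\lambda_1$.* Here $q=0$ and $\omega=1$, and $x=|\theta_t|+\nu$ is proportional to $t$. Lemma 4.3, (5.5) and $b\Psi(\theta_t)\ge1+x$ give
$$\Delta_1(t)\le Cn^{-1/2}\frac{x}{(1+x)^2}.$$
The integral of this bound against $dt/t$ is at most $Cn^{-1/2}$.

*The case $t\ge1/\lambda_1$.* Consider the complex measure
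$$A\mapsto\mathbb E\big[e^{\mathrm iF(\theta_t)};\ (W_j+\delta\zeta_j)_{j=1}^q\in A\big]$$
on $\mathbb R^q$. Its Fourier transform is $\mathbb Ee^{\mathrm iF(\theta_t+s)}\prod_{j}K(\delta s_j)$, which is supported in $\mathcal C$. The function $\psi_r$ is a monic quadratic on each half-line. The boundedness of Fresnel integrals therefore gives, for all bounded intervals $I$ and all $s_j$,
$$\Big|\int_Ie^{\mathrm it\lambda_j\psi_r(x+a_j)-\mathrm is_jx}\,dx\Big|\le C(t\lambda_j)^{-1/2}.$$

Take the difference of the two complex measures and express its density by Fourier inversion. Integrate the remaining exponential in (5.4) against this density over a large cube, apply Fubini's theorem, and let the cube increase to $\mathbb R^q$. We obtain
$$\Delta_1(t)\le C\prod_{j=1}^q(t\lambda_j)^{-1/2}\int_{\mathcal C}\big|\mathbb Ee^{\mathrm iF(\theta_t+s)}-\mathbb E^*e^{\mathrm iF(\theta_t+s)}\big|\,ds.$$
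The product is at most $(t\lambda_1)^{-1/2}\omega^{-5}$, because $q=k=20$ whenever $\omega>1$. By Lemma 4.3 with $N=k+2$, and since $|\theta|+\nu\le b\Psi(\theta)$, the integral is at most $Cn^{-1/2}b^3(1+\nu_*)^{-5}$. Now (5.5) gives
$$\Delta_1(t)\le Cn^{-1/2}(t\lambda_1)^{-1/2}.$$
Its integral against $dt/t$ over $t\ge1/\lambda_1$ is again at most $Cn^{-1/2}$.

**Step 4. Frequencies with $t\tau>n^{0.48}$.** Since $tv\le1/\delta\le\sqrt n$, we have $t\tau\le\sqrt n$ and $t\lambda_1\le n/(t\tau)\le n^{0.52}$. Take $B$ and $D$ as in Step 3, but with $q=0$. Then $\|B\|_F\le Cn^{0.52}$ and $\nu_*=t\tau$, so Lemma 4.2(ii) applies.

Conditionally on the $\zeta_j$, there is a vector $\theta$ such that
$$t\tilde S_r=F(\theta)+\sum_{j=1}^k2t\lambda_jr\,|W_j+a_j+\delta\zeta_j|+\text{const}.$$
Step 2 gives $|W_j|\le n$ for $1\le j\le k$. By Lemma A.2, the exponential of $\mathrm i$ times the middle sum is a superposition of functions $e^{\mathrm is'W}$ with total mass at most $C(\log n)^k$, up to a uniform error $Cn^{-2}$. Lemma 4.2(ii) is uniform in $\theta$, so
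$$\Delta(t)\le C(\log n)^kn^{-0.53}.$$
The present range of $t$ has $dt/t$-measure at most $\log n$. This completes the proof of (5.3), and hence of (5.2).

**Step 5. Removing the smoothing.** Return to the original laws, and put $V=\delta\max_j|\zeta_j|$. By Lemma A.3, $S_r$ and $\tilde S_r$ increase with $r$, and
$$S_{r-V}\le\tilde S_r\le S_{r+V}.\tag{5.6}$$
In the Gaussian case $W_1,\dots,W_k,R$ are independent. Lemma A.3 and the density bound therefore give $d_K(S_r^*,S^*)\le C|r|$. Combining this with the Gaussian version of (5.6) and with (5.2), we get
$$d_K(\tilde S_r,S^*)\le C(\delta+|r|),\qquad r\in\mathbb R.\tag{5.7}$$

Let $r\ge0$ and $r'=r+2\mathbb EV$. The event $\{V\le2\mathbb EV\}$ is independent of the sample and has probability at least $1/2$. By (5.6) and (5.7), for every $x$,
$$\tfrac12\,\mathbb P(S_{-r}\le x<S_r)\le\mathbb P(\tilde S_{-r'}\le x)-\mathbb P(\tilde S_{r'}\le x)\le C(\delta+r).$$
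Both $S$ and $\tilde S_0$ lie between $S_{-V}$ and $S_V$. Conditioning on $V$ thus gives $d_K(S,\tilde S_0)\le C\delta$. Together with (5.7) for $r=0$, this proves the proposition. ∎

*Proof of Theorem 2.1.* Rescale $y$ so that $\sigma_y=1$. Since $X$ lies almost surely in the range of $\Sigma$, we may assume that $\Sigma$ is invertible.

Condition (A1) for projections of rank one gives $\|a'X\|_{L^6}\le C\|a'X\|_{L^2}$. As $\mathbb EX\varepsilon=0$, the same inequality holds for every $Z$ in (A2). By Hölder's inequality and (A2),
$$\|yZ-\mathbb EyZ\|_{L^3}\asymp\|yZ-\mathbb EyZ\|_{L^2}\asymp\|Z\|_{L^2}.\tag{5.8}$$
In particular, $c\Sigma\preceq\Omega\preceq C\Sigma$.

Choose orthonormal coordinates in which $\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with decreasing entries. Put $w^{(j)}=(yX-\mu)_j/\sqrt{\lambda_j}$ for $j\ge1$. Let $w^{(0)}$ be the normalized residual of $y^2-1$ after projection onto these variables. If the residual vanishes, take an independent standard normal variable instead. Then $w$ is centred with identity covariance, $\|\theta'w\|_{L^3}\le C|\theta|$ by (5.8), and $y^2-1=g_0'w$ with $|g_0|\le C$.

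Let $P$ project onto the coordinates $j>k$. We check (5.1) with $g=\operatorname{tr}(P\Sigma)g_0$. Expanding $|P(yX-\mu)|^2$ shows that $d$ is the centred version of
$$y^2\big(X'PX-\operatorname{tr}(P\Sigma)\big)-2y\,\mu'PX.$$
By (A1) and Hölder's inequality, the first term has $L^{3/2}$ norm at most $C\|P\Sigma P\|_F$. The Cauchy–Schwarz inequality gives $|P\mu|^2\le\|P\Sigma P\|$. So the second term has norm at most $C(\mu'P\Sigma P\mu)^{1/2}\le C\|P\Sigma P\|$. Finally, $\|P\Sigma P\|_F\le C\|P\Omega P\|_F=C\tau$. Thus (5.1) holds with $C$ in place of $M$.

Define $f$ by $f'w=2\sqrt n\,\mu'(yX-\mu)+un^{-1/2}(y^2-1)$. Up to a common additive constant,
$$\frac{T_u}n=\sum_j\lambda_jW_j^2+f'W,\qquad\frac{Q_u}n\overset d=\sum_j\lambda_jG_j^2+(f+n^{-1/2}\alpha g_0)'G.$$
Proposition 5.1 therefore proves the theorem with $\operatorname{tr}(P\Sigma)$ in place of $\alpha$.

If $p=1$, both numbers vanish. Otherwise their difference is $\alpha-\operatorname{tr}(P\Sigma)=\operatorname{tr}((I-P)\Sigma)-\|\Sigma\|$. This is at most $C\lambda_2$, because $I-P$ has rank at most $k$ and the second eigenvalue of $\Sigma$ is at most $C\lambda_2$. It is at least $-C\lambda_2$, because
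$$\|\Sigma\|\le\|\Sigma^{1/2}(I-P)\Sigma^{1/2}\|+\|\Sigma^{1/2}P\Sigma^{1/2}\|\le\operatorname{tr}((I-P)\Sigma)+\|P\Sigma P\|.$$
By Proposition 3.1(iii), passing from $\operatorname{tr}(P\Sigma)$ to $\alpha$ costs at most $Cn^{-1/2}$. ∎

*Proof of Theorem 2.2.* Theorem 2.1 and Proposition 3.1(i) give (2.1). Now let $u=0$ and $\sigma_y=1$. By (5.8),
$$\operatorname{Var}\ell\asymp\mathbb E(2n\mu'X+\alpha y)^2=4n^2\beta'\Sigma^3\beta+4n\alpha|\mu|^2+\alpha^2.$$
The middle term is nonnegative and at most the sum of the other two. Also $\operatorname{tr}\Omega^2\asymp\operatorname{tr}\Sigma^2$ and $\|\Omega\|\asymp\|\Sigma\|$. Hence $s_n^2\asymp n^2\|\Omega\|^2H_n$, and (3.2) gives the bounds for $\gamma_n$. In particular, $H_n\to\infty$ implies asymptotic normality.

Conversely, suppose that some affine normalization of $T_0$ converges to $\mathcal N(0,1)$. By Theorem 2.1, so does the same normalization of $Q_0$. Polynomials of degree two in Gaussian variables satisfy $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$. By the Paley–Zygmund inequality, a tight sequence of them is bounded in $L^4$. The first three moments therefore converge, so $\gamma_n\to0$ and $H_n\to\infty$. ∎

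## 6. KMS covariance: an example

We return to $\Sigma=(\rho^{|i-j|})_{i,j=1}^p$, with $u=0$. Now $p$, $\beta$ and $\rho\in(-1,1)$ may depend on $n$ in any way. Let $L=\min\{p,(1-|\rho|)^{-1}\}$.

**Corollary 6.1.** *Assume (A1) and (A2) with fixed $M$. Then, for every $\beta$,*
$$d_K\Big(\frac{\|\mathbb X'Y\|_2^2-m_n}{s_n},\,\mathcal N(0,1)\Big)\le C\Big(\frac1{\sqrt n}+\sqrt{\frac Lp}\Big).$$
*Asymptotic normality holds if and only if*
$$\frac pL+\frac{n\,\beta'\Sigma^3\beta}{L^2\sigma_y^2}\to\infty.\tag{6.1}$$
*For $\beta_j=1/j$ and fixed $\sigma_\varepsilon$, it holds for all sequences $p_n\ge1$ and $\rho_n\in[0,1)$.*

*Proof.* Row sums give $\|\Sigma\|\le2L$. Entries with $|i-j|\le(L-1)/2$ have modulus at least $1/2$, so $cpL\le\operatorname{tr}\Sigma^2\le p\|\Sigma\|$. Thus $\|\Sigma\|\asymp L$ and $\operatorname{tr}\Sigma^2\asymp pL$. The first two claims follow from Theorem 2.2, since $(p/L)^2/n$ is bounded whenever $p/L$ is.

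For the last claim, consider a subsequence with $p/L\le A$, and note that $\sigma_y^2\le(\sum_j\beta_j)^2+\sigma_\varepsilon^2$. If $\rho\ge1/2$, every entry of $\Sigma$ is at least $e^{-2A}$, so $\beta'\Sigma^3\beta\ge e^{-6A}p^2(\sum_j\beta_j)^2$. If $\rho<1/2$, then $p\le2A$ and $\beta'\Sigma^3\beta\ge1$. In both cases the second term in (6.1) diverges. ∎

To recover the theorem of Jokubaitis and Leipus, note that Gaussian data satisfy
$$\Omega=\sigma_y^2\Sigma+\mu\mu',\qquad\operatorname{Cov}(yX,y^2)=2\sigma_y^2\mu,\qquad\operatorname{Var}y^2=2\sigma_y^4.$$
Under their assumptions, let $\kappa_j=\lim\beta'\Sigma^j\beta$, $\sigma^2=\kappa_1+\sigma_\varepsilon^2$ and $c_*=\lim p/n$. Then $m_n=n^2\beta'\Sigma^2\beta+np\sigma_y^2+O(n)$ and
$$\frac{s_n^2}{n^3}\to4\kappa_2^2+4\sigma^2(2c_*\kappa_2+\kappa_3)+2c_*\sigma^4\Big(c_*+\frac{1+\rho^2}{1-\rho^2}\Big).$$
These are their centring and limiting variance. With the normalization $(m_n,s_n)$, Corollary 6.1 gives the rate $n^{-1/2}$.

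## Appendix A. Technical lemmas

**Lemma A.1.** *Let $X=\Gamma(\xi_1,\dots,\xi_m)'$ for an arbitrary matrix $\Gamma$, and let $\varepsilon=\sigma_\varepsilon\xi_0$. Suppose that the $\xi_j$ are independent, with mean zero, variance one and $\mathbb E\xi_j^6\le L$. Assume one of the following:*

*(a) $\operatorname{Var}\xi_j^2\ge1/L$ for all $j$;*

*(b) $\operatorname{Var}\xi_0^2\ge1/L$ and $\sigma_y\le L\sigma_\varepsilon$.*

*Then (A1) and (A2) hold with $M$ depending only on $L$.*

*Proof.* The inequality of Whittle (1960) states that $\|\xi'A\xi-\operatorname{tr}A\|_{L^3}\le C_L\|A\|_F$. With $A=\Gamma'P\Gamma$ it gives (A1), since $\|A\|_F=\|P\Sigma P\|_F$.

For (A2), write $y/\sigma_y=\sum_{j\ge0}a_j\xi_j$ and $Z=\sum_{j\ge0}b_j\xi_j$, so that $|a|=1$. Then
$$V:=\operatorname{Var}(yZ/\sigma_y)=\sum_{j<l}(a_jb_l+a_lb_j)^2+\sum_ja_j^2b_j^2\operatorname{Var}\xi_j^2.$$
If every $\operatorname{Var}\xi_j^2$ is replaced by $2$, the right side becomes $|b|^2+(a'b)^2$. This settles case (a). In case (b) we have $a_0\ge1/L$ and
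$$V\ge a_0^2b_0^2/L+\sum_{l\ge1}(a_0b_l+a_lb_0)^2.$$
This bounds first $b_0^2$, and then $\sum_{l\ge1}b_l^2$, by $C_LV$. ∎

**Lemma A.2.** *Let $n\ge2$, $|\omega|\le n$ and $a\in\mathbb R$. There is a complex measure of total variation at most $C\log n$ whose Fourier transform differs from $e^{\mathrm i\omega|x+a|}$ by at most $Cn^{-2}$ on $[-n,n]$.*

*Proof.* If $|a|>n$, a point mass suffices. Otherwise $z=x+a$ satisfies $|z|\le2n$. In the identity $e^{\mathrm i\omega|z|}=\cos\omega z+\mathrm i\operatorname{sgn}(z)\sin\omega z$, replace $\operatorname{sgn}z$ by
$$\frac2\pi\int_{n^{-3}}^{n^3}\frac{\sin sz}s\,ds.$$
This is the Fourier transform of a measure of total variation at most $C\log n$. It differs from $\operatorname{sgn}z$ by at most $Cn^{-3}(|z|+1/|z|)$. Now use $|\sin\omega z|\le\min(1,n|z|)$. ∎

**Lemma A.3.** *The function $\psi_r(x)=x^2+2r|x|+r|r|$ increases with $r$ and satisfies*
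$$\psi_{r-|z|}(x)\le\psi_r(x+z)\le\psi_{r+|z|}(x).$$
*If $Z\sim\mathcal N(a,1)$, then $d_K(\psi_r(Z),Z^2)\le3|r|$.*

*Proof.* For $x\ne0$ we have $\partial_r\psi_r=2|x|+2|r|\ge|\partial_x\psi_r|$. Integration along line segments gives the first two assertions.

Next, $(|x|-|r|)^2-2r^2\le\psi_r(x)\le(|x|+|r|)^2$. Hence, for every real $t$,
$$\{|Z|<\sqrt{t_+}-|r|\}\subset\{\psi_r(Z)\le t\}\subset\{|Z|\le\sqrt{t_+}+3|r|\}.$$
The density of $|Z|$ is at most one, which gives the last assertion. ∎

## References

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* 27, 454–521.

Dicker, L. H. (2012). Residual variance and the signal-to-noise ratio in high-dimensional linear models. arXiv:1209.0012.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

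Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* 50, 333–355.

Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.

Hall, P. and Barbour, A. D. (1984). Reversing the Berry–Esseen inequality. *Proc. Amer. Math. Soc.* 90, 107–110.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. 36th Conference on Learning Theory*.

Huang, K. H. and Orbanz, P. (2024). Slow rates of approximation of U-statistics and V-statistics by quadratic forms of Gaussians. arXiv:2406.12437.

Ibragimov, I. A. (1966). On the accuracy of Gaussian approximation to the distribution functions of sums of independent variables. *Theory Probab. Appl.* 11, 559–579.

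Jokubaitis, S. and Leipus, R. (2022). Asymptotic normality in linear regression with approximately sparse structure. *Mathematics* 10, 1657. Theorem numbering follows arXiv:2203.04154.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.

Zhilova, M. (2026). Sharp Berry–Esseen inequalities over ellipsoids. arXiv:2612.00195.

Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *J. Amer. Statist. Assoc.* 106, 260–274.
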